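# Stochastic Douglas-Rachford Splitting as Two Consecutive Proximal Steps: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bumin & Huang (2022) showed that stochastic Douglas-Rachford splitting (SDRS) with Lipschitz convex losses converges at rate $\mathcal O(1/\sqrt T)$, and at rate $\mathcal O(1/T)$ when the regularizer is strongly convex. We give a simpler proof. Once the reflection is absorbed into the loss as a linear term, the second proximal step of an iteration starts where the first one ends. The Pythagorean inequality for the second step can then be substituted into that for the first, and the key estimate takes three lines. No subgradients appear, and there are no cross terms to cancel. The same three lines handle strong convexity and mini-batches, with no additional assumption and no loss in the constants.

## 1 Introduction

We consider regularized empirical risk minimization,

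$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad F(w)=\frac1n\sum_{i=1}^n f_i(w)+g(w),\tag{1}$$

where the losses $f_i$ and the regularizer $g$ are convex and possibly nonsmooth. Each is accessed through its proximal operator, $\operatorname{Prox}_h(a)=\arg\min_x\, h(x)+\frac12\|x-a\|^2$.

When $g=0$, one can repeatedly apply the proximal operator of a random loss. This is the stochastic proximal point algorithm (SPPA), analyzed by Bertsekas (2011). SDRS incorporates $g$ through Douglas-Rachford splitting (Lions & Mercier, 1979). It was studied by Shi & Liu (2013) and Salim et al. (2018). Bumin & Huang (2022), henceforth BH, proved that it has the same guarantee as SPPA for nonsmooth losses and arbitrary step sizes. Closely related estimates are the regret bounds for online ADMM of Wang & Banerjee (2012, §5) and the fundamental inequality for deterministic splitting of Davis & Yin (2014, Proposition 4).

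Any proof faces two obstacles:

1. The two proximal steps are separated by a reflection, so the estimate for one does not obviously feed into the estimate for the other.
2. The loss is evaluated at a point that depends on the sampled index, which prevents taking expectations directly.

The second obstacle is removed by a one-line Lipschitz estimate, which we take from Bertsekas and BH. The computation in BH is spent on the first. They extract a subgradient from each step, add the two first-order inequalities, regroup the inner products, and convert the result to squared distances by polarization. Wang & Banerjee and Davis & Yin also work from first-order optimality conditions. In this paper we remove the first obstacle by rewriting the iteration, after which that computation is unnecessary.

### 1.1 Stochastic Douglas-Rachford splitting (SDRS)

Fix deterministic step sizes $\lambda_t>0$. All sampled indices are independent and uniform on $\{1,\dots,n\}$.

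> **Algorithm 1 (SDRS).** Given $z_0$, for $t=1,\dots,T$, sample $i_t$ and set
> $$w_t=\operatorname{Prox}_{\lambda_tg}(z_{t-1}),\qquad y_t=\operatorname{Prox}_{\lambda_tf_{i_t}}(2w_t-z_{t-1}),\qquad z_t=z_{t-1}+y_t-w_t.$$
> Return $\hat w=\sum_{t=1}^T\lambda_tw_t\big/\sum_{t=1}^T\lambda_t$.

Our $z_t$ is the $\tilde w_t$ of BH. Throughout, we use the averaging weights that their proofs use. Their printed statements differ from these by slips that have to be corrected; see Appendix A.

Consider one iteration and drop the indices, writing $z=z_{t-1}$, $z^+=z_t$ and $f=f_{i_t}$. Put $u=z-w$, so that the reflected point is $2w-z=w-u$. As functions of $x$, the expressions $\frac12\|x-(w-u)\|^2$ and $u^\top x+\frac12\|x-w\|^2$ differ by a constant. The iteration is therefore

$$w=\operatorname{Prox}_{\lambda g}(z),\qquad y=\operatorname{Prox}_{\lambda f+u^\top(\cdot)}(w),\qquad z^+=y+u.\tag{2}$$

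Thus $z\to w\to y$ are consecutive proximal steps. Trading a shift for a linear term is standard, and the loss step of ADMM is often written this way (Wang & Banerjee, 2012, eq. (24)). The decomposition $z=w+u$, $z^+=y+u$ is also known; see Liu & Hu (2026, §2.1).

### 1.2 SDRS with mini-batch

The mini-batch method of BH has $p$ processors, which share the regularizer step.

> **Algorithm 2 (mini-batch SDRS).** Set $z_0^{(1)}=\dots=z_0^{(p)}=z_0$. For $t=1,\dots,T$, compute
> $$w_t=\operatorname{Prox}_{\lambda_tg}\Big(\frac1p\sum_{k=1}^pz_{t-1}^{(k)}\Big).$$
> Then, for each $k$, sample $i_t^{(k)}$ and set
> $$y_t^{(k)}=\operatorname{Prox}_{\lambda_tf_{i_t^{(k)}}}\big(2w_t-z_{t-1}^{(k)}\big),\qquad z_t^{(k)}=z_{t-1}^{(k)}+y_t^{(k)}-w_t.$$
> Return $\hat w$ as in Algorithm 1.

## 2 Convergence Analysis

We work under the hypotheses of BH.

**Assumption 2.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz. The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Problem (1) has a solution $w_\star$.

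Let $D=\|z_0-w_\star\|$. Both algorithms commute with translations and ignore additive constants in the functions. In the proofs we may therefore assume

$$w_\star=0,\qquad f_1(0)=\dots=f_n(0)=g(0)=0,$$

so that $F$ is the optimality gap. All expectations are finite, since there are finitely many sample paths and $g(w_t)<\infty$.

We need one fact about proximal operators. It is the classical three-point, or Pythagorean, inequality (see Chen & Teboulle, 1993), whose proof we include.

**Lemma 2.2.** *Let $h$ be proper and closed, with $h(0)=0$ and $h-\frac\sigma2\|\cdot\|^2$ convex for some $\sigma\ge0$. If $b=\operatorname{Prox}_h(a)$, then*

$$\|a\|^2\ \ge\ 2h(b)+\|a-b\|^2+(1+\sigma)\|b\|^2.$$

*Proof.* The point $b$ minimizes $\phi(x)=2h(x)+\|a-x\|^2$, and $\phi-(1+\sigma)\|\cdot\|^2$ is convex. Hence, for $0<\theta<1$,

$$\phi(b)\le\phi((1-\theta)b)\le(1-\theta)\phi(b)+\theta\phi(0)-(1+\sigma)\theta(1-\theta)\|b\|^2.$$

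Subtract $(1-\theta)\phi(b)$, divide by $\theta$, and let $\theta\to0$. □

### 2.1 General convex case

The main result is Theorem 2.2 of BH.

**Theorem 2.3.** *Under Assumption 2.1, for any positive step sizes, Algorithm 1 satisfies*

$$\mathrm E\,F(\hat w)-F(w_\star)\le\frac{D^2+L^2\sum_{t=1}^T\lambda_t^2}{2\sum_{t=1}^T\lambda_t}.\tag{3}$$

*Proof.* Apply Lemma 2.2 with $\sigma=0$ to the two steps in (2), first to bound $\|z\|^2$ and then to bound $\|w\|^2$:

$$\begin{aligned}
\|z\|^2&\ge 2\lambda g(w)+\|u\|^2+\|w\|^2\\
&\ge 2\lambda g(w)+\underbrace{\|u\|^2+2u^\top y+\|y\|^2}_{=\ \|z^+\|^2}+2\lambda f(y)+\|w-y\|^2\\
&\ge 2\lambda g(w)+\|z^+\|^2+2\lambda f(w)-\lambda^2L^2.
\end{aligned}\tag{4}$$

The last line holds because $2\lambda(f(w)-f(y))\le2\lambda L\|w-y\|\le\lambda^2L^2+\|w-y\|^2$.

Since $i_t$ is independent of $w_t$, taking expectations gives

$$2\lambda_t\,\mathrm E\,F(w_t)\le\mathrm E\|z_{t-1}\|^2-\mathrm E\|z_t\|^2+\lambda_t^2L^2.$$

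Sum over $t$, divide by $2\sum_t\lambda_t$, and use the convexity of $F$. □

**Remarks.** The chain (4) shows why the regularizer adds no error term and need not be Lipschitz. The displacement $u$ may be arbitrarily large. However, the first step supplies $\|u\|^2$ and the second supplies $2u^\top y+\|y\|^2$, and together these are exactly the next squared distance.

The endpoints of (4) form inequality (7) of BH; our contribution is its derivation. Using the three-point inequality on both subproblems of a splitting method is also an established idea (see Chambolle & Pock, 2016). There the two inequalities are added and their coupling terms are rearranged. In the form (2), a substitution is enough.

The usual step-size rules follow at once.

**Corollary 2.4.** *If $\lambda_t\to0$ and $\sum_{t=1}^\infty\lambda_t=\infty$, then $\mathrm E\,F(\hat w)\to F(w_\star)$ as $T\to\infty$. If $D,L>0$ and $\lambda_t=D/(L\sqrt T)$, then $\mathrm E\,F(\hat w)-F(w_\star)\le DL/\sqrt T$.*

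*Proof.* In the first case, for each $\epsilon>0$ there is a constant $C_\epsilon$ with $\sum_{t\le T}\lambda_t^2\le C_\epsilon+\epsilon\sum_{t\le T}\lambda_t$ for all $T$. Hence the right side of (3) tends to zero. In the second case, substitute into (3). □

### 2.2 Strongly convex case

Strong convexity adds one term to the first line of (4). This term allows later iterates to receive more weight.

**Proposition 2.5.** *Suppose Assumption 2.1 holds and $g-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$. Let $c_t>0$ satisfy $c_{t+1}\le(1+\mu\lambda_t/2)c_t$, and set $\hat w_c=\sum_{t=1}^Tc_t\lambda_tw_t\big/\sum_{t=1}^Tc_t\lambda_t$. Then Algorithm 1 satisfies*

$$\mathrm E\,F(\hat w_c)-F(w_\star)\le\frac{c_1D^2+L^2\sum_{t=1}^Tc_t\lambda_t^2(1+\mu\lambda_t)}{2\sum_{t=1}^Tc_t\lambda_t}.\tag{5}$$

*Proof.* Taking $\sigma=\mu\lambda$ in the first use of Lemma 2.2 adds $\mu\lambda\|w\|^2$ to each right side in (4).

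To compare this term with $\|z^+\|^2$, let $r=2w-z$ and $h(x)=\lambda f(r+x)-\lambda f(r)$. Then $b=\operatorname{Prox}_h(0)$ equals $y-r=z^+-w$. Lemma 2.2 with $a=0$ gives $\|b\|^2\le-h(b)\le\lambda L\|b\|$, so $\|b\|\le\lambda L$. Since $\|w+b\|^2\le2\|w\|^2+2\|b\|^2$, we obtain

$$\|w\|^2\ge\tfrac12\|z^+\|^2-\lambda^2L^2.$$

With $A_t=\mathrm E\|z_t\|^2$, the strengthened form of (4) now yields

$$2\lambda_t\,\mathrm E\,F(w_t)\le A_{t-1}-\Big(1+\frac{\mu\lambda_t}2\Big)A_t+\lambda_t^2L^2(1+\mu\lambda_t).\tag{6}$$

Multiply by $c_t$ and sum. By the condition on $c_t$, each of $A_1,\dots,A_T$ has a nonpositive total coefficient and can be dropped. Convexity of $F$ gives (5). □

Two choices of $c_t$ recover Proposition 2.5 and Theorem 2.6 of BH, with slightly smaller bounds.

**Theorem 2.6.** *Suppose Assumption 2.1 holds and $g$ is $\mu$-strongly convex with $\mu>0$.*

*(a) Let $\lambda_t=\lambda$ and $q=1+\mu\lambda/2$. The average $\hat w_c$ with weights proportional to $q^{t-1}$ satisfies*

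$$\mathrm E\,F(\hat w_c)-F(w_\star)\le\frac{\mu D^2}{4(q^T-1)}+\frac{\lambda L^2(1+\mu\lambda)}2.$$

*(b) Let $\lambda_t=\beta/t$ with $\beta\ge4/\mu$. The average $\hat w_c$ with weights proportional to $t+1$ satisfies*

$$\mathrm E\,F(\hat w_c)-F(w_\star)\le\frac{2D^2}{\beta T(T+3)}+\frac{2L^2\beta(1+\mu\beta)}{T+3}.$$

*Proof.* For (a), take $c_t=q^{t-1}$ in (5), and note that $\sum_tc_t\lambda=2(q^T-1)/\mu$.

For (b), take $c_t=t(t+1)$. This is allowed because $c_{t+1}/c_t=1+2/t\le1+\mu\lambda_t/2$. In (5) we then have $c_1=2$, $\ 2\sum_tc_t\lambda_t=\beta T(T+3)$, and $c_t\lambda_t^2(1+\mu\lambda_t)\le2\beta^2(1+\mu\beta)$. □

### 2.3 Convergence of mini-batch SDRS

Theorem 2.7 of BH requires no further estimate.

**Theorem 2.7.** *For every $p\ge1$, all results of §2.1 and §2.2 hold for Algorithm 2.*

*Proof.* Each processor performs the last two updates in (2), with its own $u=z^{(k)}-w$. The first update in (2) was used only to obtain

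$$\|z\|^2-\|z-w\|^2\ \ge\ 2\lambda g(w)+(1+\mu\lambda)\|w\|^2,\tag{7}$$

where $\mu=0$ in §2.1. In Algorithm 2, Lemma 2.2 gives (7) at $z=\frac1p\sum_kz^{(k)}$. The left side of (7) is affine in $z$, so (7) holds on average over the processors. Every other step holds for each processor separately, and each $i_t^{(k)}$ is independent of $w_t$.

Averaging over $k$ therefore gives (6) with $A_t=\frac1p\sum_k\mathrm E\|z_t^{(k)}\|^2$ and $A_0=D^2$. All the stated bounds follow from (6) as before. □

## 3 Conclusion

An SDRS iteration consists of two consecutive proximal steps followed by a translation. In this form, its convergence follows from two uses of the Pythagorean inequality and one Lipschitz estimate. Strong convexity adds a term to the first of these inequalities, and mini-batching averages it.

## A The averaging weights

Our statements differ from those printed in BH in two respects. Both changes agree with their proofs, and the printed versions fail without them. To see this, take $d=n=1$, $f_1=0$, $L=0$, $g(w)=w^2/2$ and $z_0=1$.

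**Indexing.** BH compute $w_t$ with step $\lambda_{t-1}$. Their proof gives this point weight $\lambda_{t-1}$, whereas their printed output gives it weight $\lambda_t$. For constant steps there is no difference. For $T=1$, $\lambda_0=1$ and $\lambda_1=8$, the printed output is $1/2$, and its gap $1/8$ exceeds the printed bound $1/16$. We follow their proof and weight each point by the step that produced it.

**Strong convexity.** The strongly convex statements of BH keep the symbol $\hat w$. Their proofs use geometric weights for constant steps, and weight $t+1$ for the point computed with step $\beta/t$. These are the weights in Theorem 2.6.

In the example every $w_t$ is positive, so the step-size-weighted average is at least $\lambda_1w_1/\sum_t\lambda_t$. Its gap is therefore $\Omega(T^{-2})$ for constant steps and $\Omega((\log T)^{-2})$ for $\lambda_t=\beta/t$, contradicting the respective printed bounds. We have also restored the term $-F(w_\star)$, which is missing from their displays (13) and (15).
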